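# Solving a variational inequality or refuting pseudomonotonicity: two-point certificates with optimal margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for extragradient methods often assume that the operator is pseudomonotone, which is hard to verify. We show that an algorithm can dispense with this assumption by either solving the problem approximately or refuting the assumption. Let $\mathcal P$ be any $L$-Lipschitz operator on a closed convex set of radius $R$ in a real Hilbert space, and let $\Lambda=LR/\varepsilon\ge3$. A multiscale version of Tseng's method uses $O(\Lambda^2)$ evaluations of $\mathcal P$. It returns either a point with residual at most $\varepsilon$ or two points that violate pseudomonotonicity with a margin of order $\varepsilon/\ln^2\Lambda$. A second method attains a margin of order $\varepsilon/\sqrt{\ln\Lambda}$ with $\Lambda^{O(\ln\ln\Lambda)}$ evaluations. We prove that in infinite dimension this margin is optimal up to a constant factor, whatever the number of evaluations. Consequently, Lipschitz pseudomonotone problems on bounded sets can be solved to within a logarithmic factor of the evaluation error, and Lipschitz quasimonotone ones can be solved to any positive accuracy without the Minty condition. The bounds count operator evaluations and assume that auxiliary convex subproblems are solved exactly.

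**Keywords:** inexact evaluations, pseudomonotone mapping, quasimonotone mapping, Tseng's extragradient method, variational inequalities

**MSC classification:** 47J20, 47J25, 47H05, 65K15, 90C60

## 1 | INTRODUCTION

Let $\mathcal E$ be a real Hilbert space, let $\mathcal D\subset\mathcal E$ be nonempty, closed and convex, and let $\mathcal P:\mathcal D\to\mathcal E$. The variational inequality problem is

$$\text{find }u^*\in\mathcal D\text{ with }\langle\mathcal P(u^*),v-u^*\rangle\ge0\quad\text{for all }v\in\mathcal D.\tag{VIP}$$

We call $x\in\mathcal D$ an **$\varepsilon$-solution** if $\|\mathcal P(x)+\nu\|\le\varepsilon$ for some $\nu$ in the normal cone $N_{\mathcal D}(x)$. Such a point satisfies $\langle\mathcal P(x),v-x\rangle\ge-\varepsilon\|v-x\|$ for all $v\in\mathcal D$.

Write $B(z,t)$ for a closed ball and $\Pi_C$ for the metric projection onto $C$. Our algorithms use only two conditions.

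- **(c1)** $\mathcal D\subset B(u_0,R)$ for a given $u_0\in\mathcal D$.
- **(c2)** For given $\rho\in(0,R]$ and $\omega>0$, we have $\|\mathcal P(x)-\mathcal P(y)\|\le\omega$ whenever $\|x-y\|\le\rho$.

We put $\kappa=R/\rho$. An $L$-Lipschitz operator satisfies (c2) with $\omega=L\rho$.

The standard tools for (VIP) are Korpelevich's extragradient method [2] and Tseng's variant [3],

$$v_k=\Pi_{\mathcal D}(u_k-\gamma\mathcal P(u_k)),\qquad u_{k+1}=v_k+\gamma[\mathcal P(u_k)-\mathcal P(v_k)].\tag{1.1}$$

Pakkaranang [1] studied (1.1) with two inertial terms and with step sizes that require no knowledge of $L$. Like much of the literature, that work assumes pseudomonotonicity:

$$\langle\mathcal P(y),x-y\rangle\ge0\ \Longrightarrow\ \langle\mathcal P(x),y-x\rangle\le0\qquad(x,y\in\mathcal D).\tag{PM}$$

If the premise is made strict, one obtains the weaker notion of quasimonotonicity. For Lipschitz operators satisfying (PM), extragradient methods reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps [4].

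The user must still know that (PM) holds. In [1, Example 4.2], it is justified by the Monte Carlo technique of Hu and Wang [5]. That operator is in fact not pseudomonotone (Example 4.1 below). Nor is it enough for (1.1) that (PM) nearly holds: a perturbation of size $\eta$ can keep its residual at order $\sqrt\eta$ forever (Example 4.2). This suggests the following question.

*Given an arbitrary Lipschitz operator, can one always either solve (VIP) to accuracy $\varepsilon$ or exhibit two points at which (PM) fails by an amount comparable to $\varepsilon$?*

For $a>0$ and $b\ge0$, an **$(a,b)$-violation** is a pair of distinct points $x,y\in\mathcal D$ with

$$\langle\mathcal P(x),y-x\rangle\ge a\|x-y\|,\qquad\langle\mathcal P(y),x-y\rangle\ge b\|x-y\|.\tag{1.2}$$

We call $a$ its *margin*. The pair can be checked with two evaluations. It refutes (PM), and if $b>0$ it also refutes quasimonotonicity.

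The answer to the question is yes up to a logarithmic factor, whose order we determine. Suppose that (c1) holds, $\mathcal P$ is $L$-Lipschitz, and $\Lambda=LR/\varepsilon\ge3$.

1. With $O(\Lambda^2)$ evaluations, one finds an $\varepsilon$-solution or a violation with margin of order $\varepsilon/\ln^2\Lambda$. This is the order of cost known for (1.1) under (PM).
2. With $\Lambda^{O(\ln\ln\Lambda)}$ evaluations, the margin improves to order $\varepsilon/\sqrt{\ln\Lambda}$.
3. In $\ell^2$, no margin of larger order can be guaranteed, even with unlimited computation.

These are Corollary 3.6 and Theorem 3.7. We also treat inexact evaluations (Corollary 3.8). In $\mathbb R^d$, we obtain a solution or a violation of quasimonotonicity, with a smaller margin, in $O(d^2\ln\Lambda)$ evaluations (Theorem 3.9).

The closest earlier results are finite-dimensional. Daskalakis, Farina and Zhang [6, Theorem 2.7] compute in polynomial time an approximate solution or two points violating *monotonicity*. Such points do not refute (PM). Anagnostides, Farina, Sandholm and Zhang [7] compute an approximate solution or a weighted family of points refuting the *Minty condition*. This condition asks for a point $u^*\in\mathcal D$ with $\langle\mathcal P(x),x-u^*\rangle\ge0$ for all $x\in\mathcal D$. Soleymani, Farina and Jaillet [8] obtain such a family with at most $d+2$ points and a margin quadratic in $\varepsilon$. These families rule out (PM) indirectly, but they exhibit no violating pair and do not rule out quasimonotonicity.

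For quasimonotone problems, existence was studied in [9] and a relaxation method was given in [10]. The projection methods in [11, 12] assume the Minty condition, which we do not need.

Our main device is a recursion over nested balls. Adding a regularizing term can destroy (PM), whereas restricting the feasible set cannot. The recursion is related in spirit to recursive regularization [13], ball oracles [14], and the hybrid projection–proximal method [15]. The passage from many points to two is a constructive form of the fact that pseudomonotone maps are properly quasimonotone [16]. It uses a classical argument on semimonotone matrices [17, Section 3.9]. The optimality example builds on the Lipschitz retractions used in the minimal displacement problem [18, 19].

Section 2 collects the tools. Section 3 contains the algorithms and their analysis. Section 4 gives two illustrations, and Section 5 concludes.

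## 2 | PRELIMINARIES

For a closed convex set $C\subset\mathcal D$ and $x\in C$, put

$$N_C(x)=\{\nu:\langle\nu,v-x\rangle\le0\ \text{ for all }v\in C\},\qquad A_C(x)=\mathcal P(x)+N_C(x).$$

Then

$$\langle g,v-x\rangle\le\langle\mathcal P(x),v-x\rangle\qquad(g\in A_C(x),\ v\in C).\tag{2.1}$$

**Lemma 2.1** ([20]). *Let $C\subset\mathcal D$ be nonempty, closed and convex.*

(i) *For $z\in\mathcal E$ and $v\in C$, we have $z-\Pi_Cz\in N_C(\Pi_Cz)$ and*
$$\|\Pi_Cz-v\|^2\le\|z-v\|^2-\|z-\Pi_Cz\|^2.$$

(ii) *Let $z\in C$, $t>0$ and $x\in C\cap B(z,t)$. Every $e\in A_{C\cap B(z,t)}(x)$ can be split as*

$$e=g+\mu(x-z),\qquad g\in A_C(x),\quad\mu\ge0,\quad\mu=0\text{ unless }\|x-z\|=t.\tag{2.2}$$

Part (ii) is the sum rule for normal cones. It applies because $z\in C$ is interior to the ball.

**Lemma 2.2** ([21]). *If $\psi_1,\dots,\psi_k$ are affine and $\max_i\psi_i\ge0$ on a nonempty convex set $C$, then some convex combination of the $\psi_i$ is nonnegative on $C$.*

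The next lemma is the argument from [17] mentioned above, in geometric form.

**Lemma 2.3.** *Let $x_i,n_i\in\mathcal E$ for $1\le i\le N$, and let $h\in\mathbb R$. Suppose that*

$$\max_i\langle n_i,v-x_i\rangle>h\quad\text{for every }v\in\operatorname{conv}\{x_1,\dots,x_N\}.$$

*By solving at most $N+1$ linear programs, one finds a probability vector $p$ such that $y=\sum_ip_ix_i$ satisfies*

$$\langle n_i,y-x_i\rangle>h\quad\text{whenever }p_i>0.$$

*Proof.* Put $M_{il}=\langle n_i,x_l-x_i\rangle-h$. For a probability vector $p$ with barycenter $y$, we have $(Mp)_i=\langle n_i,y-x_i\rangle-h$. By hypothesis and compactness, $\min_p\max_i(Mp)_i>0$. The minimax theorem gives a probability vector $q$ with $q^TM>0$. We maintain the weaker property

$$q\ge0,\qquad q\ne0,\qquad(q^TM)_l>0\ \text{ for all }l\in I:=\operatorname{supp}q.\tag{2.3}$$

Solve the matrix game with matrix $(M_{il})_{i,l\in I}$. One possibility is that a probability vector $p$ supported in $I$ has $(Mp)_i>0$ for all $i\in I$. Then we are done.

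Otherwise, the minimax theorem gives a probability vector $q'$ supported in $I$ with $(q'^TM)_l\le0$ for all $l\in I$. Replace $q$ by $q-tq'$, where $t=\min\{q_i/q_i':q_i'>0\}$. The entries $(q^TM)_l$ with $l\in I$ stay positive, so the new vector is nonzero and satisfies (2.3). Its support is smaller. Hence this case occurs fewer than $N$ times. ∎

**Lemma 2.4** ([19]). *There are a constant $L_0\ge1$ and an $L_0$-Lipschitz map $Q$ from $\ell^2$ to its unit sphere such that $Q(u)=u/\|u\|$ for $\|u\|\ge1$.*

This map is the projection onto the unit ball, followed by a Lipschitz retraction of the ball onto the sphere.

## 3 | MAIN RESULTS

Conditions (c1) and (c2) are in force. Both algorithms are deterministic and recursive, with radii $\rho=r_0\le r_1\le\dots\le r_J$. A call at level $j$ receives a closed convex set $C\subset\mathcal D$ and a point $c\in C$ with $C\subset B(c,r_j)$. At level $0$, both compute the point and the residual vector of Tseng's method:

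$$x=\Pi_C(c-\gamma\mathcal P(c)),\qquad e=\frac{c-x}{\gamma}+\mathcal P(x)-\mathcal P(c),\qquad\gamma=\frac\rho\omega.\tag{3.1}$$

A *mixture for $C$* is a finite list of pairs $(x,g)$, with $x\in C$ and $g\in A_C(x)$, carrying nonnegative weights that sum to one. We write $\mathbb E$ for the weighted mean.

---

**Algorithm 1** Multiscale Tseng Method With Averaging

**Input:** $\varepsilon\ge1500\,\omega$. Set

$$J=\lceil\log_2(3\kappa)\rceil,\quad\theta_j=\frac1{4\min\{j^2,J\}},\quad r_j=2(1-\theta_j)r_{j-1},\quad m=4\rho\omega,\quad a=\frac{\varepsilon}{32J^2}.$$

Call $\mathrm{Mix}(J,\mathcal D,u_0)$. If it returns a mixture, output the point $x$ of a pair $(x,g)$ with least $\|g\|$.

$\mathrm{Mix}(0,C,c)$ returns the single pair (3.1). For $j\ge1$, $\mathrm{Mix}(j,C,c)$ proceeds as follows.

1. Set $z_1=c$. For $i=1,2,3,4$:
   - Call $\mathrm{Mix}(j-1,C\cap B(z_i,r_{j-1}),z_i)$, and write $\mathbb E_i$ for the mean over the returned mixture.
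   - Split each of its pairs $(x,e)$ as $e=g+\mu(x-z_i)$, according to (2.2). Put
   $$\lambda_i=\mathbb E_i\|e-g\|,\qquad\psi_i(v)=\mathbb E_i\langle g,v-x\rangle+m-\theta_jr_{j-1}\lambda_i.$$
   - Let $z_{i+1}$ be the projection of $z_i$ onto the closure of $U_i=\{v\in C:\psi_i(v)<0\}$. If $U_i$ is empty, let $z_{i+1}=z_i$.
2. Choose a probability vector $q$ with $\sum_iq_i\psi_i\ge0$ on $C$. Merge the four lists of pairs $(x,g)$ with weights $q_i$, and put $\lambda=\sum_iq_i\lambda_i$.
3. If $\theta_jr_{j-1}\lambda\le m+2ar_j$, return the merged mixture.
4. Otherwise, apply Lemma 2.3 to its points $x_l$, with $n_l=\mathcal P(x_l)$ and $h=2ar_j$, obtaining $p$ and $y$. Choose $l$ with $p_l>0$ and $\langle\mathcal P(y),x_l-y\rangle\ge0$. Stop the whole computation and output $(x_l,y)$.

---

**Algorithm 2** Multiscale Tseng Method With Single-Point Probes

**Input:** $\varepsilon\ge3\omega$ and an integer $J\ge1$. Set

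$$K=\kappa^{1/J},\quad r_j=\rho K^j,\quad\varepsilon_j=\varepsilon\sqrt{\frac{J+j}{2J}},\quad\sigma=\frac1{\sqrt{2J}},\quad N=\lfloor8JK^2\rfloor+1.$$

Call $\mathrm{Solve}(J,\mathcal D,u_0)$. If it returns a pair $(x,g)$, output $x$.

$\mathrm{Solve}(0,C,c)$ returns the pair (3.1). For $j\ge1$, $\mathrm{Solve}(j,C,c)$ uses the following operation, defined for $z\in C$ and $0<t\le r_{j-1}$.

> $\mathrm{Probe}(z,t)$: Call $\mathrm{Solve}(j-1,C\cap B(z,t),z)$ and split the returned pair $(x,e)$ as in (2.2). If $\|g\|\le\varepsilon_j$, the current call $\mathrm{Solve}(j,C,c)$ ends and returns $(x,g)$. Otherwise the probe *yields* $(x,n)$, where $n=g/\|g\|$.

Put $s=\sigma r_{j-1}$.

1. Set $z_1=c$. For $i=1,\dots,N$, let $(x_i,n_i)=\mathrm{Probe}(z_i,r_{j-1})$ and $z_{i+1}=\Pi_C(z_i-r_jn_i/\sqrt N)$.
2. Apply Lemma 2.3 with $h=s/2$, obtaining $p$ and $y$.
3. Let $(y',n')=\mathrm{Probe}(y,s/4)$. Among the indices with $p_i>0$, choose one maximizing $\langle n',x_i-y'\rangle$. Stop the whole computation and output $(x_i,y')$.

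---

**Note 1.** We count evaluations of $\mathcal P$. The other operations are projections, the splitting (2.2), the choice of $q$, and linear programs. They require no evaluations and are assumed exact. Each projection is onto $\mathcal D$ intersected with at most $J$ balls and at most one half-space.

**Lemma 3.1.** *The pair (3.1) satisfies $e\in A_C(x)$ and $\|e\|\le2\omega$. Moreover, $\langle e,v-x\rangle\ge-4\rho\omega$ for all $v\in C$.*

*Proof.* By Lemma 2.1(i), $e-\mathcal P(x)=(c-\gamma\mathcal P(c)-x)/\gamma\in N_C(x)$. Since $\|c-x\|\le\rho$, condition (c2) gives $\|e\|\le\rho/\gamma+\omega=2\omega$. The last assertion follows from $\|v-x\|\le2\rho$. ∎

**Lemma 3.2.** *In Algorithm 1, suppose that each of the four returned mixtures satisfies $\mathbb E_i\langle e,v-x\rangle\ge-m$ for all $v\in C\cap B(z_i,r_{j-1})$. Then the vector $q$ in Step 2 exists, and the merged mixture satisfies*

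$$\mathbb E\langle g,v-x\rangle\ge\theta_jr_{j-1}\lambda-m\qquad\text{for all }v\in C.\tag{3.2}$$

*Proof.* Write $r=r_{j-1}$. Let $v\in C$ satisfy $\|v-z_i\|\le(1-\theta_j)r=r_j/2$. For a pair with $\mu>0$, we have $\|x-z_i\|=r$, and so

$$\langle g-e,v-x\rangle=\mu\big(r^2+\langle z_i-x,v-z_i\rangle\big)\ge\theta_j\mu r^2=\theta_jr\|e-g\|.$$

When $\mu=0$, both ends of this inequality vanish. Taking means gives

$$\psi_i\ge0\quad\text{on }C\cap B(z_i,r_j/2).\tag{3.3}$$

Suppose that some $v$ belongs to all four sets $U_i$. By (3.3), $\|z_{i+1}-z_i\|\ge r_j/2$. Three applications of Lemma 2.1(i) give

$$\|z_4-v\|^2\le\|c-v\|^2-\tfrac34r_j^2\le\tfrac14r_j^2.$$

Then $\psi_4(v)\ge0$ by (3.3), a contradiction. Hence $\max_i\psi_i\ge0$ on $C$, and Lemma 2.2 provides $q$. The inequality $\sum_iq_i\psi_i\ge0$ is (3.2). ∎

The next lemma lets the errors of the levels in Algorithm 2 add in squares. This is the source of the factor $\sqrt{\ln\Lambda}$.

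**Lemma 3.3.** *In Algorithm 2, every pair $(x,g)$ returned by $\mathrm{Solve}(j,C,c)$ satisfies $g\in A_C(x)$ and $\|g\|\le\varepsilon_j$. If $\mathrm{Probe}(z,t)$ yields $(x,n)$, then*

$$\|x-z\|=t,\qquad\langle n,z-x\rangle\ge\sigma t,\tag{3.4}$$

*and*

$$\langle\mathcal P(x),v-x\rangle\ge\frac{\varepsilon}{\sqrt2}\langle n,v-x\rangle\quad\text{whenever }v\in C\text{ and }\langle n,v-x\rangle\ge0.\tag{3.5}$$

*Proof.* The first assertion holds at level $0$ by Lemma 3.1, since $2\omega\le\varepsilon/\sqrt2=\varepsilon_0$. At higher levels it holds by construction.

If a probe yields, then $\|g\|>\varepsilon_j>\varepsilon_{j-1}\ge\|e\|$. Thus $\mu>0$ and $\|x-z\|=t$. Put $u=(z-x)/t$ and $\tau=\mu t$, so that $e=g-\tau u$. Expanding $\|e\|^2$ and using the arithmetic–geometric mean inequality, we obtain

$$\langle g,u\rangle=\frac{\|g\|^2-\|e\|^2+\tau^2}{2\tau}\ge\sqrt{\|g\|^2-\|e\|^2}\ge\|g\|\sqrt{1-\frac{\varepsilon_{j-1}^2}{\varepsilon_j^2}}=\frac{\|g\|}{\sqrt{J+j}}\ge\sigma\|g\|.$$

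This proves (3.4). Inequality (3.5) follows from (2.1) and $\|g\|>\varepsilon/\sqrt2$. ∎

**Theorem 3.4.** *Assume (c1), (c2) and $\varepsilon\ge1500\,\omega$. Algorithm 1 uses at most $72\kappa^2+1$ evaluations. It outputs an $\varepsilon$-solution or an $(a,0)$-violation, where*

$$a=\frac{\varepsilon}{32\lceil\log_2(3\kappa)\rceil^2}.$$

*Proof.* We have $\sum_{j=1}^J\theta_j\le\frac14(\pi^2/6+1)<\frac23$, so $\prod_j(1-\theta_j)\ge\frac13$. Therefore $r_J\ge2^J\rho/3\ge R$, as required for the first call.

Define

$$\delta_0=2\omega,\qquad\delta_j=\delta_{j-1}+\frac{m+2ar_j}{\theta_jr_{j-1}}.$$

We claim that every mixture returned by $\mathrm{Mix}(j,C,c)$ satisfies

$$\mathbb E\|g\|\le\delta_j,\qquad\mathbb E\langle g,v-x\rangle\ge-m\quad\text{for all }v\in C.\tag{3.6}$$

At level $0$ this is Lemma 3.1. Assume it at level $j-1$. Then Lemma 3.2 applies, and (3.2) gives the second inequality. The triangle inequality gives $\mathbb E\|g\|\le\delta_{j-1}+\lambda$. The test in Step 3 now gives the first inequality.

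Next, $1/\theta_j\le4j^2$ and $1/\theta_j\le4J$. Also $r_{j-1}\ge(3/2)^{j-1}\rho$ and $r_j\le2r_{j-1}$. Since $\sum_{j\ge1}j^2(2/3)^{j-1}=45$, it follows that

$$\delta_J\le2\omega+16\cdot45\,\omega+16aJ^2=722\,\omega+\varepsilon/2\le\varepsilon.$$

Thus, if the first call returns a mixture, the output is an $\varepsilon$-solution.

Suppose instead that some call reaches Step 4. By (2.1) and (3.2), $\mathbb E\langle\mathcal P(x),v-x\rangle>2ar_j$ for all $v\in C$. Lemma 2.3 therefore applies. Since $C$ has diameter at most $2r_j$,

$$\langle\mathcal P(x_l),y-x_l\rangle>2ar_j\ge a\|y-x_l\|\quad\text{whenever }p_l>0.\tag{3.7}$$

In particular, these points differ from $y$. The index required in Step 4 exists because $\sum_lp_l\langle\mathcal P(y),x_l-y\rangle=0$. The output is an $(a,0)$-violation.

There are at most $4^J\le36\kappa^2$ calls at level $0$, each using two evaluations. Step 4 uses one more. ∎

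**Theorem 3.5.** *Assume (c1), (c2) and $\varepsilon\ge3\omega$, and let $J\ge1$. Algorithm 2 uses at most $2(10J)^J\kappa^2$ evaluations. It outputs an $\varepsilon$-solution or an $(a,b)$-violation, where*

$$a=\frac{\varepsilon}{16\,\kappa^{1/J}\sqrt J},\qquad b=\frac{\varepsilon}{23\,\kappa^{1/J}J}.$$

*Proof.* A call at a positive level makes at most $N+1\le10JK^2$ calls at the next lower level. This gives the bound on evaluations. If the first call returns a pair, the output is an $\varepsilon$-solution by Lemma 3.3.

Suppose that a call at level $j$ completes Step 1. For $v\in C$, Lemma 2.1(i) gives

$$\|z_{i+1}-v\|^2\le\|z_i-v\|^2-\frac{2r_j}{\sqrt N}\langle n_i,z_i-v\rangle+\frac{r_j^2}{N}.$$

Sum over $i$, and use $\|z_1-v\|\le r_j$ and $N>8JK^2$. This gives

$$\frac1N\sum_{i=1}^N\langle n_i,z_i-v\rangle\le\frac{r_j}{\sqrt N}<\frac s2.$$

By (3.4), $\langle n_i,z_i-x_i\rangle\ge s$. Hence

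$$\max_i\langle n_i,v-x_i\rangle>s/2\qquad\text{for all }v\in C.\tag{3.8}$$

So Lemma 2.3 applies in Step 2, and

$$\langle n_i,y-x_i\rangle>s/2\quad\text{whenever }p_i>0.\tag{3.9}$$

Suppose that the last probe yields $(y',n')$. By (3.4), $\|y-y'\|=s/4$ and

$$\sum_ip_i\langle n',x_i-y'\rangle=\langle n',y-y'\rangle\ge\sigma s/4.$$

The chosen index therefore satisfies

$$\langle n_i,y'-x_i\rangle>s/4,\qquad\langle n',x_i-y'\rangle\ge\sigma s/4.$$

In particular, $0<\|x_i-y'\|\le2r_j=2Ks/\sigma$. Applying (3.5) at both points gives

$$\frac{\langle\mathcal P(x_i),y'-x_i\rangle}{\|x_i-y'\|}\ge\frac{\varepsilon\sigma}{8\sqrt2K}=a,\qquad\frac{\langle\mathcal P(y'),x_i-y'\rangle}{\|x_i-y'\|}\ge\sigma a\ge b.\qquad∎$$

**Corollary 3.6.** *Assume (c1). Let $\mathcal P$ be $L$-Lipschitz, and let $\Lambda=LR/\varepsilon\ge3$. For each row below, one can find an $\varepsilon$-solution or an $(a,b)$-violation within the stated number of evaluations. Here $c_0>0$ is an absolute constant, $\beta>0$ is fixed, $c_\beta>0$ depends only on $\beta$, and $o(1)$ refers to $\Lambda\to\infty$.*

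| Evaluations | $a$ | $b$ |
|---|---|---|
| $O(\Lambda^2)$ | $c_0\varepsilon/\ln^2\Lambda$ | $0$ |
| $\Lambda^{2+1/\beta+o(1)}$ | $c_\beta\varepsilon/(\ln\Lambda)^{1/2+\beta}$ | $c_\beta\varepsilon/(\ln\Lambda)^{1+\beta}$ |
| $\Lambda^{O(\ln\ln\Lambda)}$ | $c_0\varepsilon/\sqrt{\ln\Lambda}$ | $c_0\varepsilon/\ln\Lambda$ |

*If $\mathcal P$ is also quasimonotone, then $180\Lambda^2$ evaluations suffice to find an $\varepsilon$-solution, whether or not the Minty condition holds.*

*Proof.* For the first row, use Theorem 3.4 with $\omega=\varepsilon/1500$ and $\rho=\omega/L$.

For the rest, use Theorem 3.5 with $\omega=\varepsilon/3$ and $\rho=\omega/L$, so that $\kappa=3\Lambda$. The choice $J=\lceil\ln\kappa/(\beta\ln\ln\kappa)\rceil$ gives $\kappa^{1/J}\le(\ln\kappa)^\beta$ and $(10J)^J=\kappa^{1/\beta+o(1)}$. This is the second row. The choice $J=\lceil\ln\kappa\rceil$ gives $\kappa^{1/J}<3$ and the third row.

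Finally, take $J=1$. A quasimonotone operator has no violation with $b>0$, so the output is an $\varepsilon$-solution. ∎

**Note 2.** The first row does not require knowledge of $L$. Condition (c2) is used only to obtain $\|e\|\le2\omega$ in (3.1), and this inequality can be checked during the run. Start with $\rho=R$, and restart with $\rho$ halved whenever the check fails. The final $\rho$ is at least $\omega/(2L)$, and the cost bounds sum geometrically.

We now show that the margin $a$ in the third row has the best possible order.

**Theorem 3.7.** *There are absolute constants $C_0$ and $\Lambda_0$ with the following property. Let $L,R,\varepsilon>0$ satisfy $\Lambda=LR/\varepsilon\ge\Lambda_0$. Then there is an $L$-Lipschitz operator on $\mathcal D=B(0,R)\subset\ell^2$ that has no $\varepsilon$-solution, and whose $(a,b)$-violations all satisfy*

$$a+b\le\frac{C_0\varepsilon}{\sqrt{\ln\Lambda}}.$$

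*Proof.* By rescaling the variable, we may assume $R=1$. Take $Q$ and $L_0$ from Lemma 2.4. Put

$$\Lambda_0=(8L_0)^2,\qquad k=\Big\lfloor\log_4\frac{\Lambda}{2L_0}\Big\rfloor,\qquad\eta=\frac{2\varepsilon}{\sqrt k},\qquad t_j=4^{-j}.$$

Then $k\ge\frac12\log_4\Lambda\ge1$. Identify $\ell^2$ with the orthogonal sum of $k$ copies of itself, and define

$$\mathcal P(x_1,\dots,x_k)=\eta\,\big(Q(x_1/t_1),\dots,Q(x_k/t_k)\big).$$

Its Lipschitz constant is at most $\eta L_04^k\le\varepsilon\Lambda=L$.

*There is no $\varepsilon$-solution.* We have $\|\mathcal P(x)\|=\eta\sqrt k=2\varepsilon$ everywhere, which excludes interior points.

Let $\|x\|=1$. The number $\langle Q(x_j/t_j),x_j\rangle$ equals $\|x_j\|$ if $\|x_j\|\ge t_j$, and it is at least $-\|x_j\|$ otherwise. In both cases it is at least $\|x_j\|-2t_j$. Hence

$$\langle\mathcal P(x),x\rangle\ge\eta\Big(\sum_j\|x_j\|-\frac23\Big)>0.$$

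The normal vectors at $x$ are $\mu x$ with $\mu\ge0$. Thus $\|\mathcal P(x)+\mu x\|\ge2\varepsilon$, which excludes boundary points.

*All violations are small.* We first show that

$$\langle Q(u)-Q(w),u-w\rangle\ge-\min\{L_0\|u-w\|^2,\ 4\}.\tag{3.10}$$

The first bound follows from the Lipschitz property. For the second, write the left side as

$$\langle Q(u)-Q(w),u\rangle+\langle Q(w)-Q(u),w\rangle.$$

The first term is nonnegative if $\|u\|\ge1$, and it is at least $-2$ otherwise. The second term is symmetric. This proves (3.10).

Let $\delta=\|x-y\|>0$. Apply (3.10) in each block and sum two geometric series:

$$\langle\mathcal P(x)-\mathcal P(y),x-y\rangle\ge-\eta\Big(\sum_{t_j\ge\delta}\frac{L_0\delta^2}{t_j}+\sum_{t_j<\delta}4t_j\Big)\ge-\frac{4L_0+16}{3}\,\eta\delta\ge-7L_0\eta\delta.$$

Adding the two inequalities in (1.2) now gives $a+b\le7L_0\eta=14L_0\varepsilon/\sqrt k$. The lower bound on $k$ completes the proof. ∎

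The next result shows that large margins make the algorithms stable under evaluation errors.

**Corollary 3.8.** *Assume (c1). Let $\mathcal P_0$ be $L$-Lipschitz, and let $\mathcal P$ be any map with $\|\mathcal P(x)-\mathcal P_0(x)\|\le\eta$ on $\mathcal D$, where $\eta>0$ and $\Gamma=LR/\eta\ge3$. Suppose that only $\mathcal P$ can be evaluated.*

(i) *If $\mathcal P_0$ is pseudomonotone, an $O(\eta\ln^2\Gamma)$-solution for $\mathcal P_0$ can be found with $O(\Gamma^2)$ evaluations. An $O(\eta\sqrt{\ln\Gamma})$-solution can be found with $\Gamma^{O(\ln\ln\Gamma)}$ evaluations.*

(ii) *If $\mathcal P_0$ is quasimonotone, an $O(\eta\ln\Gamma)$-solution for $\mathcal P_0$ can be found with $\Gamma^{O(\ln\ln\Gamma)}$ evaluations.*

*Proof.* The map $\mathcal P$ satisfies (c2) with $\rho=\eta/L$ and $\omega=3\eta$, so $\kappa=\Gamma$. An $\varepsilon$-solution for $\mathcal P$ is an $(\varepsilon+\eta)$-solution for $\mathcal P_0$. In Algorithm 2 take $J=\lceil\ln\Gamma\rceil$.

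For (i), run either algorithm with the least admissible $\varepsilon$ for which $a\ge\eta$. This $\varepsilon$ has the stated order. Suppose that a violation is output. By (3.7), or by (3.9) and (3.5), the point $y=\sum_ip_ix_i$ satisfies

$$\langle\mathcal P(x_i),y-x_i\rangle>\eta\|y-x_i\|\quad\text{whenever }p_i>0.$$

Hence $\langle\mathcal P_0(x_i),y-x_i\rangle>0$ for all these indices. One of them also satisfies $\langle\mathcal P_0(y),x_i-y\rangle\ge0$, because these numbers have weighted mean zero. This contradicts (PM) for $\mathcal P_0$.

For (ii), run Algorithm 2 with $\varepsilon$ chosen so that $b=2\eta$. Since $a\ge b$, an $(a,b)$-violation for $\mathcal P$ would be an $(\eta,\eta)$-violation for $\mathcal P_0$, which is impossible. ∎

In finite dimension, the number of evaluations can be made logarithmic in $\kappa$, at the price of a smaller margin. As in [7], we combine extragradient steps with the ellipsoid method.

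**Theorem 3.9.** *Let $\mathcal E=\mathbb R^d$. Assume (c1), (c2) and $\varepsilon\ge3\omega$, and put $T=\lceil2d(d+1)\ln(12\kappa)\rceil$. With at most $2T+2$ evaluations, $O(T)$ projections and $T+1$ linear programs, one finds an $\varepsilon$-solution or an $\big(\frac{\varepsilon}{16\kappa},\frac{\varepsilon}{23\kappa}\big)$-violation.*

*Proof.* Use Algorithm 2 with $J=1$, so that $C=\mathcal D$ and $s=\rho/\sqrt2$. Replace Step 1 by $T$ steps of the central-cut ellipsoid method, started from $B(u_0,2R)$.

At a center $w$, compute $z=\Pi_{\mathcal D}w$. If $\|w-z\|>s/4$, put $n=(w-z)/\|w-z\|$. Otherwise let $(x,n)=\mathrm{Probe}(z,\rho)$. In both cases keep the half-space $\{v':\langle n,v'-w\rangle\le0\}$. We may assume that every probe yields, since otherwise we have an $\varepsilon$-solution.

Suppose that some $v\in\mathcal D$ satisfies $\langle n,v-x\rangle\le s/2$ for all the probes. Let $\|v'-v\|\le s/4$. For a cut of the first kind,

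$$\langle n,v'-w\rangle\le s/4+\langle n,v-z\rangle-\|w-z\|\le0.$$

For a cut of the second kind, (3.4) gives

$$\langle n,v'-w\rangle=\langle n,v'-v\rangle+\langle n,v-x\rangle+\langle n,x-z\rangle+\langle n,z-w\rangle\le\frac s4+\frac s2-s+\frac s4=0.$$

Thus every ellipsoid contains $B(v,s/4)$, whose volume exceeds $(12\kappa)^{-d}$ times the initial volume. But each step multiplies the volume by at most $\exp(-1/(2d+2))$ [22]. This contradicts the choice of $T$.

Hence at least one probe was made, and (3.8) holds. The rest of the proof of Theorem 3.5 applies unchanged. ∎

## 4 | ILLUSTRATIONS

**Example 4.1.** The test problem in [1, Example 4.2] has $\mathcal D=[1,5]^4$ and

$$\mathcal P(u)_i=u_1+u_2+u_3+u_4-4\prod_{l\ne i}u_l.$$

Take $y=(1,1,1,1)$ and $x=(5,5,5,5)$. Then $\mathcal P(y)=0$ and $\mathcal P(x)=-480\,(1,1,1,1)$. Therefore

$$\langle\mathcal P(y),x-y\rangle=0,\qquad\langle\mathcal P(x),y-x\rangle=7680=960\,\|x-y\|.$$

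This is a $(960,0)$-violation, so the operator is not pseudomonotone on $\mathcal D$. Both $x$ and $y$ solve (VIP). Theorems 3.4, 3.5 and 3.9 still apply, because $\mathcal D$ is bounded and $\mathcal P$ is Lipschitz on it.

**Example 4.2.** Let $\mathcal D$ be the unit disc of $\mathbb C=\mathbb R^2$. Let $\mathcal P(u)=\xi u$, where $\xi=\mathrm i\tau-\tau^2$ and $0<\tau\le1/20$. On $\mathcal D$, this operator is within $\eta=\tau^2$ of the monotone operator $u\mapsto\mathrm i\tau u$. It is $1$-Lipschitz, and an uncoupled third coordinate on which $\mathcal P$ is the identity would make this constant exact.

Run (1.1) from $|u_0|=1$ with any step sizes $\gamma\in(0,1]$. Since $|1-\gamma\xi|\ge1$, we have $|v_k|\ge\min\{1,|u_k|\}$.

- If $|u_k|\le1/2$, the projection is inactive and $u_{k+1}=(1-\gamma\xi+\gamma^2\xi^2)u_k$. This factor has real part $1+\gamma(1-\gamma)\tau^2+\gamma^2\tau^4\ge1$ and modulus at most $2$.
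- If $1/2\le|u_k|\le2$, then $1/2\le|v_k|\le1$ and $|u_{k+1}-v_k|\le3|\xi|\le1/4$.

By induction, $1/4\le|u_k|\le2$ and $|v_k|\ge1/4$ for every $k$. Normal vectors are radial, so every element of $A_{\mathcal D}(v_k)$ has norm at least $\tau|v_k|\ge\sqrt\eta/4$. The residual of (1.1) thus stays at order $\sqrt\eta$, whereas Algorithm 1 reaches $O(\eta\ln^2(1/\eta))$ by Corollary 3.8.

## 5 | CONCLUSION

For a Lipschitz variational inequality on a bounded convex set, one can always find either an $\varepsilon$-solution or two points that refute pseudomonotonicity. The number of evaluations does not depend on the dimension. The largest margin that can be guaranteed in Hilbert space has order exactly $\varepsilon/\sqrt{\ln(LR/\varepsilon)}$. A margin within a polylogarithmic factor of this is available with $O((LR/\varepsilon)^2)$ evaluations.

We have not determined whether the optimal margin can be reached with polynomially many evaluations, or whether the second margin $b$ can also be raised to that order. The constants are large, and we make no claim about practical performance.

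## REFERENCES

1. N. Pakkaranang, *Double inertial extragradient algorithms for solving variational inequality problems with convergence analysis*, Math. Methods Appl. Sci. **47** (2024), 11642–11669.
2. G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.
3. P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.
4. C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.
5. X. Hu and J. Wang, *Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network*, IEEE Trans. Neural Netw. **17** (2006), 1487–1499.
6. C. Daskalakis, G. Farina, and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863 (2026).
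7. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432 (2025).
8. A. Soleymani, G. Farina, and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691 (2026).
9. D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl. **121** (2004), 445–450.
10. I. V. Konnov, *On quasimonotone variational inequalities*, J. Optim. Theory Appl. **99** (1998), 165–181.
11. M. Ye and Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl. **60** (2015), 141–150.
12. H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.
13. Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst. **31** (2018).
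14. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, Adv. Neural Inf. Process. Syst. **33** (2020).
15. M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal. **6** (1999), 59–70.
16. A. Daniilidis and N. Hadjisavvas, *Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions*, J. Optim. Theory Appl. **102** (1999), 525–536.
17. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The linear complementarity problem*, Academic Press, 1992.
18. K. Goebel, *On the minimal displacement of points under Lipschitzian mappings*, Pacific J. Math. **45** (1973), 151–163.
19. Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.
20. H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, Springer, 2011.
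21. K. Fan, I. Glicksberg, and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. **8** (1957), 617–622.
22. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.
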